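\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Sharp limits of forecast-free rules for the constrained\\ monotone mean-variance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
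\maketitle

Hu, Shi, and Xu [SIAM J. Financial Math., 14 (2023), pp.~838--854] proved that the monotone mean-variance (MMV) and mean-variance (MV) problems have the same solution under convex cone constraints, bounded random coefficients, and a deterministic interest rate. Their portfolio depends on the law of the future coefficients. We determine what can be guaranteed in the same model, for any nonzero cone, by a rule that uses only past and present data. When the cumulative squared (constrained) price of risk is at least $k$, the optimal portfolio secures the excess value $(e^k-1)/(2\theta)$ under both criteria, $\theta$ being the risk aversion. For a single rule and all large $k$, the best MV guarantee is asymptotically $k^2/(8\theta)$ over deterministic coefficients, and every MV guarantee over random coefficients is bounded above. In the same sense, the best MMV guarantee over random coefficients has order $k^{1/4}e^{k/8}$, attained by the half-Kelly rule. Over deterministic coefficients, the MMV order $ka(k)e^{k/8}$, with $a$ slowly varying, is attainable if and only if $\int^\infty a(k)^2\,dk/k<\infty$. A rule whose MMV guarantee is not $O(k^2)$ from above has MV guarantee $-\infty$.

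\smallskip
\textbf{Key words.} monotone mean-variance, cone constraints, random coefficients, unknown horizon, fractional Kelly rule, integral test

\smallskip
\textbf{Mathematics Subject Classification (2020)} 91G10, 93E20, 60G40, 60G44

\section{Introduction}

The mean-variance (MV) functional may rank a larger payoff below a smaller one. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to its monotone hull, the monotone mean-variance (MMV) functional. In continuous markets the correction has repeatedly turned out to leave the optimal portfolio unchanged. Trybu{\l}a and Zawisza \cite{TZ} found this in a factor model. Strub and Li \cite{SL} proved it for general continuous prices, and \v{C}ern\'y \cite{C} gave a semimartingale theory. Shen and Zou \cite{SZ} allowed convex cone constraints with deterministic coefficients, and Hu, Shi, and Xu \cite{HSX} allowed random coefficients as well. More general constraints appear in Du and Strub \cite{DS}, and a random interest rate in a complete market in Chen, Hua, and Luo \cite{CHL}. The two solutions can differ when prices jump; see Li, Liang, and Pang \cite{LLP} and \v{C}ern\'y, Ruf, and Schweizer \cite{CRS}. In all these works the investor knows the law of the coefficients up to the horizon.

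The paper \cite{HSX} was prompted by a doubt, raised in \cite{SZ}, about the availability of explicit solutions in more general models. Its answer is semiclosed: the portfolio is read off a backward stochastic differential equation (BSDE). We ask how far this answer can be improved towards a fully explicit one, in which the position is computed from the coefficients and the noise observed so far. We call such a rule \emph{forecast-free}.

Let $K_T$ be the time integral of the squared price of risk, after projection on the constraint cone. The table shows the excess value that can be guaranteed over all markets with $K_T\geq k$. In the last two columns, one rule has to deliver the guarantee for all large $k$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
 & optimal portfolio & forecast-free rule, & forecast-free rule,\\[-2mm]
 & of \cite{HSX} & deterministic coefficients & random coefficients\\ \hline
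MV & $(e^k-1)/(2\theta)$ & $k^2/(8\theta)$ & bounded\\
MMV & $(e^k-1)/(2\theta)$ & $k^{1+o(1)}e^{k/8}$ & order $k^{1/4}e^{k/8}$
\end{tabular}
\end{center}
Each of the four new entries consists of an explicit rule and a matching bound for all rules. The factor $k^{1+o(1)}$ is resolved by an integral test. Moreover, no rule comes near the best rate for both criteria. The agreement of MV and MMV therefore depends on knowing the future opportunities. Without that knowledge the criteria are exponentially far apart, already with one stock, continuous prices, and deterministic coefficients. Also, the passage from deterministic to random coefficients, which costs nothing in the first column, lowers both rates.

We have not found these guarantees in the literature. The closest results are the following. With deterministic coefficients, the time-consistent MV policy of Basak and Chabakauri \cite{BC} is forecast-free, and its excess value is $K_T/(2\theta)$. Time-consistent MMV policies are studied in \cite{WCL}. Horizon-unbiased and forward utilities \cite{HH,NT} let the criterion change with the horizon so that one strategy is always optimal, whereas we keep the criterion fixed. For \emph{positive} wealth, the exponent $1/8$ and the half-Kelly fraction can be read off the known large deviation rate for falling below a target growth rate; see Hata, Nagai, and Sheu \cite{HNS} and Pham \cite[Section 4]{P}. That theory gives no bound here, because wealth is not bounded below, and a value of order $e^k$ is attainable for each given $k$. The main point of our bounds is that unlimited debt gains at most a polynomial factor when all large $k$ must be served at once.

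The proofs borrow Chernoff's \cite{Ch} idea of working halfway between two measures. They also use the link between uniform integrability and the tail of the quadratic variation \cite{AGY}, and a ballot estimate of the kind familiar from Bramson \cite{B}. We prove the versions that we need.

Section \ref{sec:form} describes the market and defines the guarantees. Section \ref{sec:heur} explains informally where the rules and the rates come from. Section \ref{sec:sol} proves the two MMV theorems. Section \ref{sec:mv} treats the MV criterion and compares the two, and Section \ref{sec:end} lists some remaining questions.

\section{Problem formulation}\label{sec:form}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$, with augmented filtration $(\mathcal F_t)$. A prime denotes transposition, and a dot the derivative of a function of one variable. We fix $T>0$, $\theta>0$, an initial wealth $x$, a bounded deterministic interest rate $r$, and a closed convex cone $\Gamma\subseteq\R^m$, where $m\leq n$ and $\Gamma\neq\{0\}$. Put $h_t=\exp(\int_t^Tr_sds)$.

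A \emph{market} is a pair $(\mu,\sigma)$ of bounded predictable processes, valued in $\R^m$ and $\R^{m\times n}$, with $\sigma\sigma'\geq\delta I_m$ for some $\delta>0$. The bounds may depend on the market. The set $\Pi$ of admissible portfolios consists of the predictable $\Gamma$-valued $\pi$ with $\E\int_0^T|\pi_t|^2dt<\infty$. Wealth follows
\[
dX_t=(r_tX_t+\pi_t'\mu_t)dt+\pi_t'\sigma_tdW_t,\qquad X_0=x.
\]
We work with the gain
\[
G_t:=h_tX_t-h_0x=\int_0^th_s\pi_s'(\mu_sds+\sigma_sdW_s).
\]

For $\zeta\in L^2$, the MV and MMV functionals are
\begin{align}
U(\zeta)&=\E\zeta-\frac\theta2\Var\zeta,\nonumber\\
V(\zeta)&=\inf\Big\{\E[\Xi\zeta]+\frac{\E\Xi^2-1}{2\theta}\;\Big|\;\Xi\in L^2,\ \Xi\geq0,\ \E\Xi=1\Big\}.\label{V}
\end{align}
In \cite{HSX} the densities $\Xi$ are stochastic exponentials. This gives the same infimum, since $(1-\varepsilon)\Xi+\varepsilon$ is of that form. Without the sign condition on $\Xi$, the infimum in \eqref{V} equals $U(\zeta)$. Hence
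\begin{equation}\label{order}
U(\zeta)\leq V(\zeta)\leq\E\zeta.
\end{equation}
The functional $V$ is nondecreasing. Both functionals depend only on the law of $\zeta$, and neither decreases when $\zeta$ is replaced by a conditional expectation; for $V$, these two facts follow by conditioning $\Xi$. Both commute with the addition of constants. So $U(G_T)$ and $V(G_T)$ are the values in excess of the riskless outcome $h_0x$.

With $\phi=\sigma'(\sigma\sigma')^{-1}\mu$, define the bounded predictable processes
\[
\xi=\Proj_{\sigma'\Gamma}(\phi),\qquad \nu=(\sigma\sigma')^{-1}\sigma\xi\in\Gamma,
\]
and set
\[
K_t=\int_0^t|\xi_s|^2ds,\qquad N_t=\int_0^t\xi_s'dW_s,\qquad S_t=N_t+K_t.
\]
We have $\sigma'\nu=\xi$ and, since $\sigma'\Gamma$ is a convex cone, $\nu'\mu=\xi'\phi=|\xi|^2$. Thus, for every nonnegative square integrable predictable process $\alpha$,
\begin{equation}\label{fund}
\pi=\alpha\nu/h\ \text{ belongs to $\Pi$ and has gain }\ G=\int\alpha\,dS.
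\end{equation}
Two exponentials will be used throughout:
\begin{equation}\label{HJ}
H=e^{N/2+3K/8},\quad dH=\tfrac12H\,dS;\qquad\quad J=e^{-N-3K/2},\quad dJ=-J\,dS.
\end{equation}

The main result of \cite{HSX} is that $\sup_\Pi U(G_T)=\sup_\Pi V(G_T)=(Y_0-1)/(2\theta)$, where $(Y,Z)$ is the unique bounded, uniformly positive solution of
\[
dY=\frac1Y\Big(|Z|^2-|\Proj_{\sigma'\Gamma}(Y\phi-Z)|^2\Big)dt+Z'dW,\qquad Y_T=1.
\]
With deterministic coefficients $Y_0=e^{K_T}$, and the common optimal portfolio is $(e^{K_T}/\theta-G_t)\nu_t/h_t$. Even then, the position at time $t$ involves the coefficients after time $t$.

\begin{definition}
A (forecast-free) rule assigns a portfolio in $\Pi$ to every market, subject to the following condition. If $\rho\leq T$ is a stopping time and two markets agree $dt\otimes d\PP$-a.e.\ on $[0,\rho]$, then so do their portfolios.
\end{definition}

Every admissible formula in $t$ and the paths of $\mu,\sigma,W$ up to time $t$ defines a rule. The current coefficients are known exactly, so there is no estimation error.

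For $k>0$, let $\mathcal R_k$ be the class of markets with $K_T\geq k$ a.s., and let $\mathcal D_k\subset\mathcal R_k$ consist of those with deterministic coefficients. The \emph{guarantees} of a rule are
\begin{align*}
u_d(k)&=\inf_{\mathcal D_k}U(G_T),& u_r(k)&=\inf_{\mathcal R_k}U(G_T),\\
v_d(k)&=\inf_{\mathcal D_k}V(G_T),& v_r(k)&=\inf_{\mathcal R_k}V(G_T).
\end{align*}
They are nondecreasing in $k$, with values in $[-\infty,\infty)$. Our problem is to find how fast they can grow.

\begin{remark}\label{rem:informed}\rm
For $c>0$, the rule $\pi=cJ\nu/h$ has gain $c(1-J)$. Since $J^2e^{K}$ is a martingale, $\E J_T^2\leq e^{-k}$ in every market of $\mathcal R_k$. Using $-y+\theta y^2/2\geq-1/(2\theta)$ with $y=c\E J_T$, we obtain
\begin{equation}\label{fixedtarget}
u_r(k)\geq c-\frac1{2\theta}-\frac\theta2c^2e^{-k}.
\end{equation}
For $c=e^k/\theta$, the right-hand side is $(e^k-1)/(2\theta)$. This is the optimal value in a deterministic market with $K_T=k$, which justifies the first column of the table. It also shows that a rule can be tuned to any one value of $k$. Accordingly, our bounds on growth rates concern lower limits as $k\to\infty$.
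\end{remark}

\section{Candidate rules: a heuristic derivation}\label{sec:heur}

This section is only a guide, and no proof relies on it.

A payoff equal to $\lambda$ outside an event of probability $q$, and to $0$ on that event, has MMV value of order $\lambda$ as long as $q$ is at most of order $1/\lambda$. So we look for a wealth process that is below $\lambda(k)$ with probability about $1/\lambda(k)$ when $K=k$.

Investing a fraction $f$ of the Kelly \cite{Ke} position yields $\exp(fN+(f-f^2/2)K)$. For small $l>0$, this is below $e^{lk}$ with probability roughly $\exp(-\frac k2(1-f/2-l/f)^2)$. The best fraction is $f=\sqrt{2l}$, and the requirement $\frac12(1-\sqrt{2l})^2\geq l$ becomes $l\leq1/8$. This leads to $f=1/2$, that is, to the half-Kelly rule
\begin{equation}\label{kelly}
\pi_t=\frac{G_t+c}{2h_t}\,\nu_t,\qquad G=c(H-1),\qquad c>0.
\end{equation}

Debt offers an improvement. One can keep an account above $\lambda(K)$ by injecting cash whenever it touches that level, and finance each injection by going short in $J$, whose second moment decays exponentially. Suppose that the contact occurs when $N+K/2$ falls to a slowly moving level $b(K)$. The ballot theorem suggests that contact near $K=k$ has probability about $k^{-3/2}e^{b(k)/2-k/8}$, which should equal $1/\lambda(k)$. Its risk-neutral probability is about $k^{-3/2}e^{-b(k)/2-k/8}$. Eliminating $b$, we find that the price of receiving $\lambda$ at the first contact is of order
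\[
\int^\infty\lambda(k)^2k^{-3}e^{-k/4}\,dk.
\]
For $\lambda(k)=ka(k)e^{k/8}$, this is $\int^\infty a(k)^2dk/k$. With random coefficients, however, the opportunities may end exactly when the debt is large. We therefore expect no improvement on \eqref{kelly} in that case.

\section{Solution}\label{sec:sol}

We first show that any rule, tested on suitable markets, produces a single strategy on an infinite time interval.

\begin{lemma}\label{lem:red}
For every rule there are a filtration $(\mathcal G_t)_{t\geq0}$, an $n$-dimensional $(\mathcal G_t)$-Brownian motion $\bar w$, and a predictable process $\beta$ with $\E\int_0^t|\beta_s|^2ds<\infty$ for all $t$, such that
\begin{equation}\label{g}
g_t=\int_0^t\beta_{1,s}\,ds+\int_0^t\beta_s'\,d\bar w_s
\end{equation}
has the following property. For every $k>0$, every number $t\geq k$, and every bounded stopping time $\tau\geq k$,
\[
u_d(k)\leq U(g_t),\quad v_d(k)\leq V(g_t),\quad u_r(k)\leq U(g_\tau),\quad v_r(k)\leq V(g_\tau).
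\]
\end{lemma}
\pf
Put $\chi(s)=T(1-e^{-s})$ and $\mathcal G_s=\mathcal F_{\chi(s)}$. Choose a unit vector $\mathbf e\in\Gamma$. For a bounded $(\mathcal G_s)$-stopping time $\tau$, consider the market
\[
\sigma=(I_m,0),\qquad \mu^\tau_t=(T-t)^{-1/2}\,\one_{\{t\leq\chi(\tau)\}}\,\mathbf e.
\]
Its coefficients are bounded, $\xi=\sigma'\mu^\tau$, and $K_T=\tau$. It is deterministic when $\tau$ is constant.

The portfolios assigned to $\tau=j$ and $\tau=j+1$ agree on $[0,\chi(j)]$ for each integer $j\geq1$. They therefore define one process $\pi$ on $[0,T)$. Let $O$ be an orthogonal matrix with first row $\mathbf e'\sigma$, and put
\[
\bar w_s=O\int_0^{\chi(s)}(T-t)^{-1/2}dW_t,\qquad
\beta_s=(T-\chi(s))^{1/2}h_{\chi(s)}O\sigma'\pi_{\chi(s)}.
\]
If $\tau\leq j$, the markets associated with $\tau$ and $j$ agree on $[0,\chi(\tau)]$. Hence in the first of them the rule uses $\pi$ on this interval, and a change of variables gives $G_{\chi(\tau)}=g_\tau$. After $\chi(\tau)$ the gain is a square integrable martingale, so $\E[G_T|\mathcal G_\tau]=g_\tau$. Conditioning does not decrease $U$ or $V$, and the four inequalities follow.
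\eof

Write $w$ for the first coordinate of $\bar w$, and let $\Lambda_t=e^{-w_t-t/2}$. By It\^o's formula, $\Lambda g$ is a local martingale. It is a martingale, because both factors have square integrable maxima on bounded intervals.

\begin{lemma}\label{lem:short}
Suppose that $V(g_t)\geq2y>0$. Let $\tau$ be a stopping time, and let $A\in\mathcal G_\tau$ be an event on which $t-1\leq\tau\leq t$ and $g_\tau\leq y$. Then $\PP(A)\leq2/(\theta y)$.
\end{lemma}
\pf
Assume $\PP(A)>0$, and take $\Xi=\one_A\Lambda_t/(\Lambda_{\tau\wedge t}\PP(A))$ in \eqref{V}. Optional stopping gives
\[
\E\Xi=1,\qquad \E[\Xi g_t]=\E[g_\tau|A]\leq y,\qquad \E\Xi^2=\frac{\E[e^{t-\tau};A]}{\PP(A)^2}\leq\frac e{\PP(A)}.
\]
Therefore $2y\leq y+e/(2\theta\PP(A))$.
\eof

The impossibility proofs in this section involve only the pair $(w,g)$. We may thus take it to be the coordinate process on $C([0,\infty);\R^2)$, with the uncompleted filtration. On this space there is a probability $\tP$ whose density up to each time $t$ is $e^{-w_t/2-t/8}$. Set
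\begin{equation}\label{BM}
B_t=w_t+t/2,\qquad M_t=g_t\,e^{-B_t/2-t/8}.
\end{equation}
Under $\tP$, the process $B$ is a Brownian motion. The process $M$ is a $\tP$-martingale, since its product with the density is $\Lambda g$. For any stopping time $\tau$,
\begin{equation}\label{density}
d\PP=e^{B_\tau/2-\tau/8}\,d\tP\quad\text{on }\mathcal G_\tau\cap\{\tau<\infty\}.
\end{equation}
Below, $C$ is a finite constant that may change at each occurrence.

\subsection{Random coefficients}

\begin{theorem}\label{thm:random}
The half-Kelly rule \eqref{kelly} satisfies
\begin{equation}\label{kellybound}
v_r(k)\geq\sqrt{\frac c{8\theta}}\;k^{1/4}e^{k/8}-c-\frac1\theta\qquad\text{for all }k>0.
\end{equation}
Conversely, every rule satisfies
\begin{equation}\label{randombound}
\liminf_{k\to\infty}\frac{v_r(k)}{k^{1/4}e^{k/8}}<\infty.
\end{equation}
\end{theorem}
\pf
The first step treats the half-Kelly rule, and the other three prove \eqref{randombound}.

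\textbf{Step 1:} The guarantee \eqref{kellybound}.
In a market of $\mathcal R_k$, let $\rho\leq T$ be the first time at which $K=k$. Then $N_\rho$ is centered normal with variance $k$. So $H_\rho$ is lognormal, and the maximum of its density is $\sqrt{2/(\pi k)}\,e^{-k/4}$. Since $H^{-3}=e^{-3N/2-9K/8}$ is a martingale, the conditional Markov inequality gives, for $y>0$,
\[
\PP(H_T\leq y)\leq\E\big[1\wedge(y/H_\rho)^3\big]\leq\frac{3y}2\sqrt{\frac2{\pi k}}\,e^{-k/4}\leq2yk^{-1/2}e^{-k/4}.
\]
Let $\gamma=\sqrt{c/(2\theta)}\,k^{1/4}e^{k/8}$. Then $q:=\PP(cH_T\leq\gamma)\leq1/(\theta\gamma)$. By monotonicity and \eqref{order},
\[
V(cH_T)\geq U\big(\gamma\one_{\{cH_T>\gamma\}}\big)\geq\gamma-\gamma q-\frac\theta2\gamma^2q\geq\frac\gamma2-\frac1\theta.
\]
Subtracting $c$ yields \eqref{kellybound}.

\textbf{Step 2:} A uniform bound on losses.
Now take any rule, and let $g$ be given by Lemma \ref{lem:red}. We may assume that $v_r(k_0)>-\infty$ for some $k_0>0$. Let $\tau\geq k_0$ be a bounded stopping time, and let $A$ be $\{w_{k_0}>0\}$ or its complement. Put $\zeta=g_\tau^-\one_A$. If $\|\zeta\|_2>0$, define
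\[
\hat\tau=\tau\one_A+k_0\one_{A^c},\qquad
\Xi=\frac\zeta{\|\zeta\|_2}+2\Big(1-\frac{\E\zeta}{\|\zeta\|_2}\Big)\one_{A^c}.
\]
Then $\hat\tau\geq k_0$ is a bounded stopping time, $\Xi\geq0$, $\E\Xi=1$, and $\E\Xi^2\leq3$. Hence
\[
v_r(k_0)\leq V(g_{\hat\tau})\leq-\|\zeta\|_2+2\E|g_{k_0}|+1/\theta.
\]
Using both choices of $A$, we obtain
\begin{equation}\label{loss}
\E[(g_\tau^-)^2]\leq C\quad\text{for all bounded stopping times }\tau\geq k_0.
\end{equation}

\textbf{Step 3:} The paths of $M$ are bounded under $\tP$.
For integers $j\geq k_0$, let
\[
A_j=\Big\{\min_{[j,j+1]}M\leq-1,\ \ \min_{[j,j+1]}B\geq-j/24\Big\}.
\]
On $A_j$, we have $g\leq-e^{5j/48}$ somewhere in $[j,j+1]$. Applying \eqref{loss} at the first such time, truncated at $j+1$, gives $\PP(A_j)\leq Ce^{-10j/48}$. On $A_j$, the density of $\tP$ at time $j+1$ is at most $Ce^{7j/48}$. Thus $\tP(A_j)\leq Ce^{-j/16}$.

Since $B_t/t\to0$ $\tP$-a.s., the Borel--Cantelli lemma shows that $M$ is $\tP$-a.s.\ bounded below. Almost every path of a continuous martingale either converges or is unbounded in both directions \cite[Section V.1]{RY}. So $M$ converges, and there is a number $M_*>0$, depending only on the rule, such that
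\[
\Omega_*=\Big\{\sup_tM_t\leq M_*\Big\}\quad\text{satisfies}\quad\tP(\Omega_*^c)\leq1/64.
\]

\textbf{Step 4:} An occupation time estimate.
Suppose that $c_1>0$ and $v_r(t)\geq c_1t^{1/4}e^{t/8}$ for all large $t$. For large $j$, define $z_j$ and $O_j$ by
\[
e^{z_j/2}=\frac{c_1j^{1/4}}{2M_*},\qquad O_j=\int_j^{2j}\one_{\{z_j-1\leq B_t\leq z_j\}}\,dt.
\]
As $z_j=O(\log j)$, we have $\tE O_j\sim\int_j^{2j}(2\pi t)^{-1/2}dt$, so $\tE O_j\geq\sqrt j/4$ for large $j$. By the Markov property,
\[
\tE O_j^2\leq2\int_j^{2j}\!\int_s^{2j}\frac{dt\,ds}{2\pi\sqrt{s(t-s)}}\leq j.
\]
The Cauchy--Schwarz inequality on $\Omega_*^c$ then gives $\tE[O_j;\Omega_*]\geq\sqrt j/8$.

Fix $t\in[j,2j]$, and let $A=\{z_j-1\leq B_t\leq z_j,\ M_t\leq M_*\}$. On $A$ we have $g_t\leq y:=\frac12c_1j^{1/4}e^{t/8}$, while $V(g_t)\geq2y$. Lemma \ref{lem:short} with $\tau=t$, together with \eqref{density}, shows that
\[
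\tP(A)\leq e^{(1-z_j)/2+t/8}\,\frac2{\theta y}\leq\frac{14M_*}{\theta c_1^2\sqrt j}.
\]
Integrating over $t$, we find $\sqrt j/8\leq14M_*\sqrt j/(\theta c_1^2)$. Hence $c_1^2\leq112M_*/\theta$, which proves \eqref{randombound}.
\eof

Since $c$ is arbitrary in \eqref{kellybound}, no bound independent of the rule can hold in \eqref{randombound}.

\subsection{Deterministic coefficients}

A positive measurable function $a$ is slowly varying if $a(ct)/a(t)\to1$ as $t\to\infty$, for every $c>0$.

\begin{theorem}\label{thm:test}
Let $a$ be slowly varying. There exists a rule with
\begin{equation}\label{attain}
\liminf_{k\to\infty}\frac{v_d(k)}{k\,a(k)\,e^{k/8}}>0
\end{equation}
if and only if
\begin{equation}\label{test}
\int^\infty\frac{a(k)^2}k\,dk<\infty.
\end{equation}
In particular, the order $k(\log k)^{-\eta}e^{k/8}$ can be guaranteed exactly when $\eta>1/2$.
\end{theorem}
\pf
By the smooth variation theorem \cite[Theorem 1.8.2]{BGT}, $a$ is asymptotically equivalent to a smooth function satisfying
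\begin{equation}\label{smooth}
t\dot a(t)/a(t)\to0,\qquad t^2\ddot a(t)/a(t)\to0.
\end{equation}
We may therefore assume \eqref{smooth}. Steps 1--3 prove necessity, and Steps 4--6 prove sufficiency.

\textbf{Step 1:} The first shortfall.
Assume \eqref{attain}, and let $g$ be given by Lemma \ref{lem:red}. Write $\ell(t)=ta(t)$ and $\lambda(t)=\ell(t)e^{t/8}$. After multiplying $a$ by a constant, we can choose an integer $j_0\geq1$ such that, on $[j_0,\infty)$, the function $\ell$ is increasing, $\ell(t)\geq t^{7/8}$, and $V(g_t)\geq2\lambda(t)$. We also require $\sum_{j>j_0}2/(\theta\lambda(j))\leq1/2$. Define
\[
\tau=\inf\{t\geq j_0\mid g_t\leq\lambda(t)\},\qquad A_j=\{j\leq\tau<j+1\},\quad j\geq j_0.
\]
Lemma \ref{lem:short}, with $t=j+1$ and $y=\lambda(j+1)$, gives $\PP(A_j)\leq2/(\theta\lambda(j+1))$. By the choice of $j_0$ and by \eqref{density},
\begin{equation}\label{plus}
\PP(\tau<\infty)\leq\frac12,\qquad\tE[e^{B_\tau/2};A_j]\leq\frac C{\ell(j)}.
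\end{equation}

For $t\geq j_0$, we have $g_{\tau\wedge t}\geq\lambda(\tau\wedge t)$ on $\{\tau>j_0\}$. Optional stopping of $M$ on this event yields
\begin{equation}\label{minus}
\tE\big[\ell(\tau\wedge t)e^{-B_{\tau\wedge t}/2}\big]\leq\tE|M_{j_0}|+\ell(j_0)\,\tE e^{-B_{j_0}/2}=C.
\end{equation}
So the submartingale $e^{-B_{\tau\wedge t}/2}$ is bounded in $L^1(\tP)$ and converges. Since Brownian paths oscillate, $\tP(\tau<\infty)=1$. By Fatou's lemma, the numbers
\[
q_j:=\ell(j)\,\tE[e^{-B_\tau/2};A_j]
\]
have a finite sum. H\"older's inequality and \eqref{plus} give
\begin{equation}\label{holder}
\tP(A_j)\leq\frac{Cq_j^{1/2}}{\ell(j)},\qquad\tE[e^{B_\tau/4};A_j]\leq\frac{Cq_j^{1/4}}{\ell(j)}.
\end{equation}
Because $\sum\ell(j)^{-4/3}\leq\sum j^{-7/6}<\infty$, H\"older's inequality for sums shows that
\begin{equation}\label{kaz}
\tE e^{B_\tau/4}<\infty.
\end{equation}

\textbf{Step 2:} The stopped Brownian motion is not uniformly integrable.
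The martingale $\hat B_t=B_{\tau\wedge t}$ has mean zero, so \eqref{minus} implies
\begin{equation}\label{L1}
\sup_t\tE|\hat B_t|=2\sup_t\tE\hat B_t^-<\infty.
\end{equation}
In particular, $B_\tau$ is integrable. Put $d=-\tE B_\tau$. Then $\tE[B_t;\tau>t]=-\tE[B_\tau;\tau\leq t]\to d$. By \eqref{minus}, $\tE[B_t^-;\tau>t]\leq C/\ell(t)\to0$. Thus
\begin{equation}\label{defect}
\tE[|B_t|;\tau>t]\to d\geq0.
\end{equation}

Suppose that $d=0$. Then $\hat B_t\to B_\tau$ in $L^1(\tP)$. By Jensen's inequality and \eqref{kaz}, the submartingale $e^{\hat B/4}$ is uniformly integrable. Kazamaki's criterion \cite[Proposition VIII.1.14]{RY} says that if $Q$ is a continuous local martingale and $e^{Q/2}$ is a uniformly integrable submartingale, then $e^{Q-\langle Q\rangle/2}$ is a uniformly integrable martingale. With $Q=\hat B/2$, it gives
\[
1=\tE e^{B_\tau/2-\tau/8}=\PP(\tau<\infty),
\]
contrary to \eqref{plus}. Hence $d>0$.

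\textbf{Step 3:} The tail of $\tau$.
Fix $t>0$, and let $\rho$ be the first time at which $|\hat B|=\sqrt t$. By \eqref{L1} and Doob's inequality, $\tP(\rho<\infty)\leq C/\sqrt t$. Also,
\[
\tE(\tau\wedge\rho\wedge t)=\tE\hat B_{\rho\wedge t}^2\leq\sqrt t\,\tE|\hat B_{\rho\wedge t}|\leq C\sqrt t.
\]
These two bounds give $\tP(\tau\geq t)\leq C/\sqrt t$. Integrating, we get $\tE\hat B_t^2=\tE(\tau\wedge t)\leq C\sqrt t$. For large $t$, \eqref{defect} and the Cauchy--Schwarz inequality now give
\[
d^2/4\leq\tP(\tau>t)\,\tE\hat B_t^2\leq C\sqrt t\;\tP(\tau>t).
\]
So the tail of $\tau$ has exact order $t^{-1/2}$. Consequently, there are an integer $\kappa\geq2$ and $c_2>0$ such that, for large $j$,
\[
\frac{c_2}{\sqrt j}\leq\tP(j\leq\tau<\kappa j)\leq\frac{C\sqrt j}{\ell(j)}\Big(\sum_{j\leq i<\kappa j}q_i\Big)^{1/2}.
\]
The second inequality comes from \eqref{holder}. It follows that $a(j)^2\leq C\sum_{j\leq i<\kappa j}q_i$. Summing over the large powers $j$ of $\kappa$, and using $\int_j^{\kappa j}a(t)^2dt/t\sim a(j)^2\log\kappa$, we obtain \eqref{test}.

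\textbf{Step 4:} Construction of a rule.
Assume \eqref{test}. For $t\geq0$, put
\[
p(t)=(t+t_0)^{1/2}a(t+t_0)^2,\qquad b(t)=\log\frac{t+t_0}{a(t+t_0)^2}-\log\frac{t_0}{a(t_0)^2}.
\]
By \eqref{smooth}, we can fix $t_0\geq1$ so large that $p$ is increasing and concave and $0\leq\dot b(t)\leq2/(1+t)$. In particular, $b\geq0$ and $b(t)-b(t/2)\leq2$. From now on let
\[
\lambda(t)=p(t)e^{b(t)/2+t/8}.
\]
This function is increasing and is a constant multiple of $(t+t_0)a(t+t_0)e^{t/8}$. It satisfies
\begin{equation}\label{lam}
\lambda(t+1)\leq C\lambda(t)\quad(t\geq0),\qquad t^{-3/2}e^{b(t)/2-t/8}\leq C/\lambda(t)\quad(t\geq1).
\end{equation}

Since $\dot p(t)\sim\frac12t^{-1/2}a(t)^2$, condition \eqref{test} gives $\int_0^\infty\dot p(s^2)ds<\infty$. We can therefore define
\[
F(t,z)=p(t+z^2)+4\int_0^z\!\int_y^\infty\dot p(s^2)\,ds\,dy,\qquad t,z\geq0.
\]
As $\dot p$ is positive and nonincreasing, we have $F(t,z)\geq p(t)$, $0\leq F_z\leq C$, and
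\begin{equation}\label{super}
F_t+\tfrac12F_{zz}=2\dot p(t+z^2)+2z^2\ddot p(t+z^2)-2\dot p(z^2)\leq0.
\end{equation}

In an arbitrary market, define
\begin{align*}
L_t&=\max_{s\leq t}\big(b(K_s)-N_s-K_s/2\big),& R_t&=N_t+K_t/2-b(K_t)+L_t,\\
\alpha_t&=H_te^{L_t/2}\big(\tfrac12F+F_z\big)(K_t,R_t),& D_t&=J_t\int_0^tJ_s^{-1}\alpha_s\,dL_s.
\end{align*}
All four processes are nonnegative and depend only on the past of $(N,K)$. In each market, $\alpha+D\leq C\exp(C\sup|N|)$ with a constant depending on the market, and this bound is square integrable. By \eqref{fund},
\begin{equation}\label{debtrule}
\pi=(\alpha+D)\nu/h
\end{equation}
is a rule.

Let $\Theta=He^{L/2}F(K,R)$. Since $He^{L/2}=e^{(R+b(K))/2+K/8}$, we have $\Theta\geq\lambda(K)$. Using $dR=dS-(\frac12+\dot b(K))dK+dL$, It\^o's formula gives
\[
d\Theta=\alpha\,(dS+dL)+He^{L/2}\big(F_t+\tfrac12F_{zz}-\dot bF_z\big)(K,R)\,dK.
\]
The last term is nonpositive by \eqref{super}. Moreover, $dD=-D\,dS+\alpha\,dL$. So the gain of \eqref{debtrule} satisfies
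\begin{equation}\label{floor}
G_T=\int_0^T\alpha\,(dS+dL)-D_T\geq\lambda(K_T)-p(0)-D_T.
\end{equation}
Finally, $L$ increases only on $\{R=0\}$. On this set,
\begin{equation}\label{inject}
\alpha\leq e^{b(K)/2+K/8}\big(p(K)/2+C\big)\leq C\lambda(K).
\end{equation}

\textbf{Step 5:} The probability of being near the floor.
In a deterministic market, $N_t=w_{K_t}$ for a Brownian motion $w$. To estimate $D_T$ when $K_T=k$, we may thus take $K_t=t$ and $N=w$, and estimate $D_k$. The constants below do not depend on the market. We claim that
\begin{equation}\label{ballot}
\PP(R_t\leq z)\leq Ce^z/\lambda(t),\qquad t,z\geq0.
\end{equation}
Only $t\geq1$ needs proof. Use $B$ and $\tP$ as in \eqref{BM} and \eqref{density}. The event $\{R_t\leq z\}$ says that
\[
B_s-b(s)\geq B_t-b(t)-z\quad\text{for all }s\leq t.
\]
Taking $s=0$ shows that the right-hand side is nonpositive. For $j\geq1$, let $E_j$ be the part of the event on which it lies in $(-j,1-j]$. On $E_j$,
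\[
\min_{[0,t/2]}B>-j,\qquad\min_{[t/2,t]}B>b(t/2)-j,\qquad B_t\leq b(t/2)-j+z+3.
\]

By the reflection principle, Brownian motion killed at zero has transition density at most $y_1y_2s^{-3/2}$ from $y_1$ to $y_2$ in time $s$. Given a path on $[0,t/2]$ that satisfies the first condition, the other two therefore have $\tP$-probability at most $C(B_{t/2}+j)(z+3)^2t^{-3/2}$. Optional stopping gives $\tE[B_{t/2}+j;\min_{[0,t/2]}B>-j]=j$. By \eqref{density},
\[
\PP(E_j)\leq Cj(z+3)^2t^{-3/2}e^{(b(t)+z+1-j)/2-t/8}.
\]
Summing over $j$ and using \eqref{lam} proves \eqref{ballot}.

\textbf{Step 6:} The size of the debt.
Put $s_i=(k-i)^+$. For integers $0\leq i<k$, let $\Delta_i$ be $2$ plus the oscillation of $w$ on $[s_{i+1},s_i]$. For $s$ in this interval, $J_{s_i}/J_s\leq e^{\Delta_i}$. Since $\dot b\leq2$, we also have $L_{s_i}-L_{s_{i+1}}\leq(\Delta_i-R_{s_{i+1}})^+$. By \eqref{inject},
\[
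D_k\leq C\sum_{0\leq i<k}\lambda(s_i)\,\frac{J_k}{J_{s_i}}\,\Delta_ie^{\Delta_i}\,\one_{\{R_{s_{i+1}}\leq\Delta_i\}}.
\]
The variables $R_{s_{i+1}}$, $\Delta_i$, and $J_k/J_{s_i}$ are independent, and $\E(J_k/J_{s_i})^2=e^{-i}$. By \eqref{ballot} and \eqref{lam}, the $i$th summand has second moment at most
\[
Ce^{-i}\,\frac{\lambda(s_i)^2}{\lambda(s_{i+1})}\,\E\big[\Delta_i^2e^{3\Delta_i}\big]\leq Ce^{-i}\lambda(k).
\]
Minkowski's inequality yields $\E D_k^2\leq C_1\lambda(k)$, with $C_1>0$ independent of $k$.

Multiply the rule \eqref{debtrule} by $\varepsilon=1/(\theta C_1)$. By \eqref{floor}, monotonicity, and \eqref{order}, its MMV value in any deterministic market with $K_T=k$ is at least
\[
\varepsilon\lambda(k)-\varepsilon p(0)+U(-\varepsilon D_k)\geq\frac\varepsilon2\lambda(k)-\varepsilon p(0)-\varepsilon\sqrt{C_1\lambda(k)}.
\]
This exceeds $\varepsilon\lambda(k)/4$ for large $k$. As $\lambda$ is increasing, \eqref{attain} follows.
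\eof

\section{Comparison with the classical MV problem}\label{sec:mv}

The MV functional also penalizes favorable deviations. This restricts the speed at which the mean can grow.

\begin{lemma}\label{lem:mean}
For a given rule, let $g$ be as in Lemma \ref{lem:red}, and put $f(t)=\E g_t$. Then
\begin{equation}\label{var}
\Var g_t\geq\int_0^te^{-(t-y)}\dot f(y)^2\,dy.
\end{equation}
Moreover, for any $k_0>0$:
\begin{enumerate}
\item[(i)] if $u_d(k_0)>-\infty$, then $f(t)\leq Ct^2$ for all $t\geq k_0$;
\item[(ii)] if $u_r(k_0)>-\infty$, then $f(t)\leq C$ for all $t\geq k_0$.
\end{enumerate}
\end{lemma}
\pf
By \eqref{g} and It\^o's formula, for almost every $t$ we have $\dot f(t)=\E\beta_{1,t}$ and
\[
\frac d{dt}\Var g_t=2\Cov(g_t,\beta_{1,t})+\E|\beta_t|^2\geq\Var(g_t+\beta_{1,t})-\Var g_t+\dot f(t)^2.
\]
Dropping the first term on the right and integrating gives \eqref{var}.

(i) For $t\geq k_0$, the function $\bar f=f-u_d(k_0)$ satisfies $\bar f(t)\geq\frac\theta2\Var g_t\geq0$. For $t\geq k_0+1$, inequality \eqref{var} gives
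\[
\big(\bar f(t)-\bar f(t-1)\big)^2\leq\int_{t-1}^t\dot f(y)^2dy\leq e\Var g_t\leq\frac{2e}\theta\bar f(t).
\]
Hence $\bar f(t)^{1/2}-\bar f(t-1)^{1/2}\leq(2e/\theta)^{1/2}$, and iteration proves (i).

(ii) Fix $t\geq k_0$. Choose $A$ among $\{w_{k_0}>0\}$ and its complement so that $y:=\E[g_t|A]\geq f(t)$. The number $y_0:=\E[g_{k_0}|A^c]$ satisfies $|y_0|\leq2\E|g_{k_0}|$. With $\tau=t\one_A+k_0\one_{A^c}$, conditioning on $\one_A$ gives
\[
u_r(k_0)\leq U(g_\tau)\leq\frac{y+y_0}2-\frac\theta8(y-y_0)^2.
\]
This bounds $y$ independently of $t$.
\eof

\begin{theorem}\label{thm:mv}
Every rule satisfies
\begin{equation}\label{mvbounds}
\liminf_{k\to\infty}\frac{u_d(k)}{k^2}\leq\frac1{8\theta},\qquad\sup_{k>0}u_r(k)<\infty.
\end{equation}
Both bounds are sharp. The rule
\begin{equation}\label{mvrule}
\pi_t=\Big(\frac{K_t^2+2K_t}{4\theta}-G_t\Big)\frac{\nu_t}{h_t}
\end{equation}
has $u_d(k)\geq k^2/(8\theta)$ for all $k>0$. For every constant, there is a rule whose guarantee $u_r(k)$ exceeds that constant for all large $k$.
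\end{theorem}
\pf
\textbf{Step 1:} Random coefficients.
Either $u_r\equiv-\infty$, or Lemma \ref{lem:mean}(ii) applies for some $k_0$. In the second case, $u_r(k)\leq f(k\vee k_0)\leq C$. The last assertion of the theorem follows from \eqref{fixedtarget}.

\textbf{Step 2:} The rule \eqref{mvrule}.
Let $\gamma(k)=(k^2+2k)/(4\theta)$. The equation $dG=(\gamma(K)-G)dS$, $G_0=0$, is solved by
\[
\gamma(K_t)-G_t=J_t\int_0^tJ_s^{-1}\dot\gamma(K_s)\,dK_s\geq0.
\]
This process is square integrable, so \eqref{mvrule} is a rule by \eqref{fund}. The process $\bar G=G-K^2/(4\theta)$ satisfies
\[
d\bar G=-\bar G\,dK+\Big(\frac K{2\theta}-\bar G\Big)dN.
\]
In a deterministic market with $K_T=k$, it follows that $\E\bar G_t=0$ for all $t$, and
\[
\E\bar G_T^2=\int_0^ke^{-(k-y)}\frac{y^2}{4\theta^2}\,dy\leq\frac{k^2}{4\theta^2}.
\]
Thus $U(G_T)\geq k^2/(4\theta)-k^2/(8\theta)=k^2/(8\theta)$.

\textbf{Step 3:} The constant $1/(8\theta)$.
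We use a weighted estimate of Hardy type. Suppose that $c>0$ and $u_d(t)\geq ct^2$ for all $t\geq t_1$, where $t_1\geq1$. Fix $l\geq1$, and let $t_2>t_1+l$. For $0\leq y<t_2$, define
\[
I_1(y)=\int_{y\vee t_1}^{t_2}t^{-3}dt,\qquad I_2(y)=\int_{y\vee t_1}^{t_2}e^{-(t-y)}t^{-3}dt.
\]
Multiply $ct^2\leq U(g_t)$ by $t^{-3}$ and integrate over $[t_1,t_2]$. By \eqref{var} and Fubini's theorem,
\[
c\log\frac{t_2}{t_1}\leq\int_0^{t_2}\Big(\dot fI_1-\frac\theta2\dot f^2I_2\Big)dy\leq\frac1{2\theta}\int_0^{t_2}\frac{I_1^2}{I_2}\,dy.
\]

The last integrand is bounded, uniformly in $t_2$, on $[0,t_1]$ and on $[t_2-l,t_2)$. Indeed, $I_1\leq1$, while $I_2$ is bounded away from zero on the first interval and $I_2\geq e^{-l}I_1$ on the second. In between,
\[
I_1(y)\leq\frac1{2y^2},\qquad I_2(y)\geq\frac{1-e^{-l}}{(y+l)^3}.
\]
Therefore, as $t_2\to\infty$,
\[
c\log t_2\leq\frac{\log t_2}{8\theta(1-e^{-l})}+O(1).
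\]
Dividing by $\log t_2$, and letting first $t_2$ and then $l$ tend to infinity, gives $c\leq1/(8\theta)$.
\eof

In \cite{HSX}, one portfolio is optimal for both criteria. Among forecast-free rules, any MV protection at all excludes exponential MMV growth.

\begin{theorem}\label{thm:comp}
Fix a rule.
\begin{enumerate}
\item[(i)] If $u_d(k_0)>-\infty$ for some $k_0>0$, then $v_r(k)\leq v_d(k)\leq Ck^2$ for all $k\geq k_0$.
\item[(ii)] If $u_r(k_0)>-\infty$ for some $k_0>0$, then $v_r$ and $v_d$ are bounded above.
\end{enumerate}
In particular, every rule that attains a rate of Theorem \ref{thm:random} or Theorem \ref{thm:test} has $u_d\equiv u_r\equiv-\infty$.
\end{theorem}
\pf
Lemma \ref{lem:red} and \eqref{order} give $v_r(k)\leq v_d(k)\leq f(k\vee k_0)$. Now apply Lemma \ref{lem:mean}. The last assertion follows from (i) and $u_r\leq u_d$.
\eof

\begin{remark}\rm
The test markets of Lemma \ref{lem:red} have large coefficients only because $T$ is fixed. For $n=1$, equation \eqref{g} describes the gain in a Black--Scholes market with unit price of risk and zero interest. The same proofs therefore apply to one strategy on $[0,\infty)$ in that market, with or without short selling, when the horizon is unknown. The class $\mathcal D_k$ then corresponds to fixed horizons $t\geq k$, and $\mathcal R_k$ to bounded stopping times $\tau\geq k$.
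\end{remark}

\section{Concluding remarks}\label{sec:end}

In the model of \cite{HSX}, a forecast-free rule can keep one eighth of the optimal MMV exponent for all large $k$, and no more. Under the MV criterion it keeps only quadratic growth with deterministic coefficients, and no growth with random ones. We leave three questions open. (1) What is the best constant in front of $k^{1/4}e^{k/8}$ among rules whose gain stays above a given level? (2) How large can the guarantees be along sparse sequences of $k$, which our lower limits do not address? (3) What replaces the exponent $1/8$ in the models with independent returns of \cite{CRS}?

\end{document}
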